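# Tree-Independent Complexity of Decomposition Methods for Multistage Convex Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scenario decomposition method works in rounds, each of which solves one subproblem per scenario in parallel. When the scenarios discretize a continuous distribution, one wants the number of rounds to stay bounded as the discretization is refined. We determine the best such bound for $T$-stage distributionally robust optimization (DRO) with convex Lipschitz scenario costs and a convex compact decision set at each node. For fixed $T$ and rectangular ambiguity sets, the number of rounds needed for accuracy $\epsilon$, in the worst case over all trees and dimensions, is of exact order $\epsilon^{-(2-2^{2-T})}$. The exponents for two, three and four stages are thus $1$, $3/2$ and $7/4$. The upper bound is attained by a nested decomposition scheme. The lower bound covers randomized methods and ambiguity sets built from moment conditions or Kantorovich balls. Without rectangularity, the exact worst-case order is $\epsilon^{-2}$ for every $T\ge3$. The lower bounds use very large trees and dimensions.

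**Key Words.** Distributionally robust optimization, decomposition method, multistage problem, rectangularity, oracle complexity, parallel computing

## 1 Introduction

This paper is concerned with the $T$-stage DRO problem

$$\vartheta:=\min_{x\in X}F(x),\qquad F(x):=\max_{P\in\mathcal P}\mathbb E_P\big[f_\omega(x_{[\omega]})\big].\tag{1.1}$$

It is posed on a finite tree with its root at level $1$ and its $N$ leaves $\omega$, the scenarios, at level $T\ge2$. A policy $x\in X:=\prod_vX_v$ selects at each node $v$ a decision from a nonempty convex compact set $X_v$ in a Euclidean space. We write $x_{[v]}$ for the decisions on the path from the root to $v$, and $W_v$ for the product of the decision sets on this path. The ambiguity set $\mathcal P$ is a nonempty compact set of distributions on the leaves. A policy is $\epsilon$-optimal if $F(x)\le\vartheta+\epsilon$.

**Assumption 1.1** *Each $f_\omega$ is convex and $G$-Lipschitz on $W_\omega$, each $W_\omega$ has diameter at most $R$, and $\kappa:=GR/\epsilon\ge1$. All norms are Euclidean.*

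The set $\mathcal P$ is *rectangular* if it consists of all distributions obtained by choosing, at each non-leaf node $v$, transition probabilities from a given convex compact set $\mathcal P_v$. This is the usual time-consistent model, and it corresponds to nested coherent risk measures, see [13].

The progressive hedging method (PHM) of Rockafellar and Wets [12] alternates between parallel scenario subproblems and a coordination step. Chen, Sun and Xu [3] carry this idea over to two-stage DRO. They discretize the ambiguity set and apply an $O(1/\epsilon)$ splitting method which does not use the structure of that set. The two halves of their approach are in tension, because a small discretization error requires a large $N$, while the constant in $O(1/\epsilon)$ grows with $N$. Zhang, Ahmed and Lan [16] observe that the bound is $O(N/\epsilon)$ and improve it to $O(\sqrt{\log N}/\epsilon)$. Lan and Zhang [8] remove the dependence on $N$ for structured nonsmooth costs and prove a matching lower bound. In these results all scenarios share a single decision.

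PHM itself is a multistage method. If $\mathcal P=\{P\}$, smoothing and acceleration [10] in $L_2(P)$ give $O(\kappa)$ rounds on every tree. Convergent scenario decompositions are also known for multistage risk-averse and DRO problems [4, 11]. Complexity results for dual dynamic programming [15] and dynamic stochastic approximation [9] concern stagewise oracles instead. To our knowledge, the best tree-independent bound for (1.1) that follows from existing methods is $O(\kappa^2)$, see Proposition 3.1, and no lower bound above $\Omega(\kappa)$ has been published.

We ask whether the $O(1/\epsilon)$ rate survives refinement of a multistage tree, and whether the structure of the ambiguity set then matters. Put

$$\gamma_T:=2-2^{2-T}.$$

Under Assumption 1.1 we obtain the following answers.

- For every rectangular ambiguity set, a deterministic method finds an $\epsilon$-optimal policy in $O_T(\kappa^{\gamma_T})$ rounds. The constant depends only on $T$ (Theorem 2.1).

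- On suitable trees, every decomposition method needs $\Omega_T((\alpha\kappa)^{\gamma_T})$ rounds for small $\epsilon$, whenever each scenario can receive probability at least $\alpha$. This includes rectangular sets built from moment conditions or Kantorovich balls. The method may be randomized and may use unlimited computation between rounds (Theorem 3.1).

- For general ambiguity sets the worst-case number of rounds is $\Theta(\kappa^2)$, already with three stages (Proposition 3.1 and Theorem 3.2). Rectangularity therefore lowers the exponent at every fixed horizon $T\ge3$.

Section 2 develops the algorithm. Section 3 proves the lower bounds and discusses their scope. One technical proof is placed in the appendix.

## 2 A nested decomposition scheme

Throughout this section $\mathcal P$ is rectangular. For a vector $u$ indexed by the children of $v$, let $\rho_v(u):=\max_{p\in\mathcal P_v}p^\top u$. The function $\rho_v$ is convex and nondecreasing, and it commutes with the addition of constants.

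We relax nonanticipativity by giving every node $v$ its own copy $w_v\in W_v$ of the decisions on its path. Let $\Pi$ delete the last decision of a path, and let $q(d):=\frac r2\|d\|^2$ with $r>0$. Define recursively

$$\Phi_\omega(w):=f_\omega(w_\omega),\qquad J_v(a,w):=q(a-\Pi w_v)+\Phi_v(w),\qquad \Phi_v(w):=\rho_v\big((J_c(w_v,w))_c\big),$$

where $c$ runs over the children of the non-leaf node $v$. These functions are convex and involve only the copies in the subtree of $v$. At the root, $a$ and $\Pi w_v$ have dimension zero, so $J_v=\Phi_v$. By rectangularity,

$$\Phi_{\rm root}(w)=\max_{P\in\mathcal P}\mathbb E_P\Big[f_\omega(w_\omega)+\sum_{(v,c)}q(w_v-\Pi w_c)\Big],\tag{2.1}$$

where the sum is over the edges on the path to $\omega$. Taking $w_v=x_{[v]}$ shows that $\min\Phi_{\rm root}\le\vartheta$.

A *region* for $v$ is a product $D=\prod_uD_u$ over the subtree of $v$, where each $D_u\subset W_u$ is nonempty, convex and compact, and $D_\omega=W_\omega$ at the leaves. Its *width* is the largest diameter of $D_u$ over non-leaf nodes $u$, or zero if there are none.

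An *$\eta$-certificate* for $(v,a,D)$ is a pair $(w,\ell)$ such that $w\in D$, $\ell$ is an affine function with $\ell\le q$ everywhere, and

$$J_v(a,w)\le\ell(a-\Pi w'_v)+\Phi_v(w')+\eta\qquad\text{for all }w'\in D.\tag{2.2}$$

The *cut* of the certificate is $m(b):=J_v(a,w)+\nabla\ell^\top(b-a)$.

**Lemma 2.1** *The cut of an $\eta$-certificate satisfies, for all $b$ and all $w'\in D$,*

$$m(b)\le J_v(b,w')+\eta,\qquad J_v(b,w)\le m(b)+r\|b-a\|^2+\eta.\tag{2.3}$$

**Proof.** For the first inequality, add $\nabla\ell^\top(b-a)$ to (2.2) and use $\ell\le q$.

For the second, let $d=a-\Pi w_v$. Taking $w'=w$ in (2.2) gives $(q-\ell)(d)\le\eta$. Since $q-\ell$ is a nonnegative quadratic with Hessian $rI$, it follows that $\|rd-\nabla\ell\|^2\le2r\eta$. Hence

$$J_v(b,w)-m(b)=(rd-\nabla\ell)^\top(b-a)+\tfrac r2\|b-a\|^2\le\eta+r\|b-a\|^2.\qquad\blacksquare$$

In the algorithm below, each node runs an accelerated method on the cuts of its children. At iteration $k$ the descendants search only a region contracted by a factor $\theta_k$ towards their current decisions. Fix positive integers $S_1,\dots,S_{T-1}$, and let

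$$\theta_k:=\frac2{k+1},\qquad A_k:=\frac{k(k+1)}2.$$

Then $A_k\theta_k=k$, $A_k(1-\theta_k)=A_{k-1}$ and $A_k\theta_k^2\le2$.

---

**Algorithm 1** Solve$(v,a,D)$ for a node $v$ at level $t$.

1. If $v$ is a leaf, compute $w_v\in\arg\min_{y\in W_v}\{f_v(y)+q(a-\Pi y)\}$. Return $w_v$ and the tangent $\ell$ of $q$ at $a-\Pi w_v$.
2. Otherwise choose $w^0\in D$, set $z^0=w^0_v$, and perform Steps 3–5 for $k=1,\dots,S_t$.
3. Set $b^k=(1-\theta_k)w_v^{k-1}+\theta_kz^{k-1}$. For each non-leaf node $u$ strictly below $v$, set $D^k_u=(1-\theta_k)w_u^{k-1}+\theta_kD_u$. At the leaves set $D_\omega^k=W_\omega$.
4. For all children $c$ in parallel, call Solve$(c,b^k,D^k)$, with $D^k$ restricted to the subtree of $c$. This gives the components of $w^k$ below $v$ and cuts $m^k_c$.
5. Let $\ell^k$ be the tangent of $q$ at $a-\Pi b^k$, and put $H_k(b):=\ell^k(a-\Pi b)+\rho_v((m_c^k(b))_c)$. Compute
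$$z^k=\arg\min_{z\in D_v}\Big\{A_kH_k\big((1-\theta_k)w_v^{k-1}+\theta_kz\big)+3r\|z-z^{k-1}\|^2\Big\},$$
and set $w_v^k=(1-\theta_k)w_v^{k-1}+\theta_kz^k$.
6. Return $w^{S_t}$ and $\ell=A_{S_t}^{-1}\sum_{k=1}^{S_t}k\,\ell^k$.

---

The costs are accessed only in Step 1, and the values $J_c$ in the cuts are computed from the leaf costs found there. Step 5 is a convex problem in the variables of a single node. All nodes of a level run in step with each other, so a call at the root takes $S_1\cdots S_{T-1}$ rounds.

**Lemma 2.2** *Let $c_T=0$ and $c_t=6/S_t^2+8c_{t+1}/S_t$. If $v$ is at level $t$ and $D$ has width at most $\Delta$, then Algorithm 1 returns a $c_tr\Delta^2$-certificate.*

**Proof.** At a leaf, (2.2) with $\eta=0$ is the optimality condition of Step 1. Suppose the assertion holds at level $t+1$. The regions $D^k$ lie in the corresponding parts of $D$ and have width at most $\theta_k\Delta$. Thus $w^k\in D$, and the children return $\eta_k$-certificates with $\eta_k=c_{t+1}r\theta_k^2\Delta^2$.

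The second inequality in (2.3) and the definition of $\ell^k$ give

$$J_v(a,w^k)\le H_k(w_v^k)+\tfrac{3r}2\|w_v^k-b^k\|^2+\eta_k.$$

Since $w_v^k-b^k=\theta_k(z^k-z^{k-1})$, we have

$$A_kJ_v(a,w^k)\le A_kH_k(w_v^k)+3r\|z^k-z^{k-1}\|^2+A_k\eta_k.$$

Fix $w'\in D$ and let $\hat w=(1-\theta_k)w^{k-1}+\theta_kw'$. By strong convexity of the problem in Step 5,

$$A_kJ_v(a,w^k)\le A_kH_k(\hat w_v)+3r\big(\|w'_v-z^{k-1}\|^2-\|w'_v-z^k\|^2\big)+A_k\eta_k.\tag{2.4}$$

The components of $\hat w$ below $v$ lie in $D^k$. The first inequality in (2.3), convexity and $\ell^k\le q$ therefore yield

$$\begin{aligned}H_k(\hat w_v)&\le\ell^k(a-\Pi\hat w_v)+\Phi_v(\hat w)+\eta_k\\&\le(1-\theta_k)J_v(a,w^{k-1})+\theta_k\big[\ell^k(a-\Pi w'_v)+\Phi_v(w')\big]+\eta_k.\end{aligned}$$

Insert this into (2.4) and sum over $k\le S:=S_t$. As $A_0=0$,

$$J_v(a,w^S)\le\ell(a-\Pi w'_v)+\Phi_v(w')+\frac{3r\Delta^2+2\sum_kA_k\eta_k}{A_S}.$$

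Finally, $2\sum_kA_k\eta_k\le4Sc_{t+1}r\Delta^2$, $A_S\ge S^2/2$, and $\ell$ is an average of affine minorants of $q$. ■

**Theorem 2.1 (Upper bound)** *Let Assumption 1.1 hold and let $\mathcal P$ be rectangular. Set*

$$r=TG^2/\epsilon,\qquad\mu=\sqrt{2T}\,\kappa,\qquad S_t=\big\lceil9\mu^{2^{1-t}}\big\rceil.$$

*Run Algorithm 1 at the root with $D=\prod_vW_v$, and let $x_v$ be the last decision in the returned copy $w_v$. Then $x$ is $\epsilon$-optimal, and the number of rounds is at most $2T\,10^{T-1}\kappa^{\gamma_T}$.*

**Proof.** Since $6/81+8/9<1$, backward induction gives $c_t\le\mu^{-2^{2-t}}$. By Lemma 2.2,

$$\Phi_{\rm root}(w)\le\vartheta+rR^2/\mu^2=\vartheta+\epsilon/2.$$

For each edge $(v,c)$,

$$\|x_{[c]}-w_c\|=\|x_{[v]}-\Pi w_c\|\le\|x_{[v]}-w_v\|+\|w_v-\Pi w_c\|.$$

Summing along a path and using $G\|d\|\le q(d)+G^2/(2r)$, we obtain

$$f_\omega(x_{[\omega]})\le f_\omega(w_\omega)+\sum_{(v,c)}q(w_v-\Pi w_c)+\frac\epsilon2.$$

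Now (2.1) gives $F(x)\le\vartheta+\epsilon$. The bound on the rounds follows from $S_t\le10\mu^{2^{1-t}}$ and $\sum_{t=1}^{T-1}2^{1-t}=\gamma_T$. ■

Algorithm 1 draws on Nesterov's acceleration [10], on the inexact oracles of Devolder, Glineur and Nesterov [5], of which (2.3) is a variant, and on the contracted domains of Doikov and Nesterov [6]. The new point is how they interact across stages. Contraction reduces a child's error by the factor $\theta_k^2$, while accumulation in the parent costs only a factor of order $S_t$. A child therefore needs about the square root of its parent's number of iterations.

## 3 Lower bounds for decomposition methods

### 3.1 Preliminaries on the oracle model

A *decomposition method* knows the tree, the sets $X_v$ and $\mathcal P$, and the numbers $G,R,\epsilon$. In each round it chooses, for every scenario, one subproblem

$$\min_{y\in W_\omega}\ \varphi(f_\omega(y))+h(y).\tag{3.1}$$

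Here $\varphi:\mathbb R\to\mathbb R$ is convex and nondecreasing, and $h$ is closed, convex and finite somewhere on $W_\omega$. Both may depend on $\omega$, on all answers from earlier rounds and on a random seed. The answer is the minimizer of least norm, together with the value and the subdifferential of $f_\omega$ at that point, where $f_\omega=+\infty$ outside $W_\omega$. After a prescribed number of rounds the method outputs a policy. It *solves* a class of problems if, on each of them, the output is $\epsilon$-optimal with probability at least $1/2$.

The model includes the subproblems of Algorithm 1, of PHM with arbitrary metrics and of Lagrangian decomposition. It also includes subgradient queries, where $h$ is the indicator of a point, and the epigraphical projections of [3], where $\varphi(s)=(s-\bar s)_+^2$.

Both of our constructions hide a sequence of symbols which can be learned only one per round. Write $[B]=\{1,\dots,B\}$. Given positive integers $M$ and $C$, define

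$$B_M=C,\qquad B_n=C\,B_{n+1}\cdots B_M\quad(n<M).\tag{3.2}$$

Let $\sigma=(\sigma_1,\dots,\sigma_M)$ be uniformly distributed on $\prod_n[B_n]$. We consider problems in which only the costs depend on $\sigma$. Each cost is either independent of $\sigma$ or of the form

$$f_\omega=\Big(\sum_{n:\ \omega\in\Omega_n}\lambda_{n,\omega}^2\Big)^{1/2}.\tag{3.3}$$

The $\lambda_{n,\omega}$ are nonnegative convex functions, which we call *links*, and $\Omega_n$ is the set of scenarios holding link $n$.

**Lemma 3.1** *Suppose that the following conditions hold for all $\sigma$.*

*(a) The set $\Omega_n$ and the functions $\lambda_{n,\omega}$ are determined by $\sigma_1,\dots,\sigma_n$.*

*(b) For $n\ge2$ there is a set $\Omega'_n\supset\Omega_n$, determined by $\sigma_1,\dots,\sigma_{n-2}$, such that $\Omega'_n\cap\Omega_{n-1}=\emptyset$ and $|\Omega'_n|\le B_n\cdots B_M$.*

*(c) Fix $n\ge2$, $\sigma_1,\dots,\sigma_{n-2}$, $\omega\in\Omega'_n$ and $y\in W_\omega$. For all but at most $C/(10M^2)$ values of $\sigma_{n-1}$, the link $\lambda_{n,\omega}$ vanishes near $y$ in $W_\omega$, whatever the later symbols are.*

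*Then for every deterministic method with fewer than $M$ rounds there is a policy $\tilde x$, determined by $\sigma_1,\dots,\sigma_{M-1}$, which equals the output with probability at least $9/10$.*

The proof is given in the appendix.

### 3.2 Moment conditions and Kantorovich balls

Call $\mathcal P$ *$\alpha$-rich* if for every leaf $\omega$ some $P\in\mathcal P$ has $P(\omega)\ge\alpha$.

**Example 3.1** Every tree carries the following rectangular ambiguity sets.

(i) Label the children of each node by points of a set of diameter at most $1$. Let $\mathcal P_v$ be the Kantorovich ball of radius $\varrho\in(0,1]$ around any distribution $P_v$ on these points. It contains $(1-\varrho)P_v+\varrho\delta_c$ for each child $c$, so $\mathcal P$ is $\varrho^{T-1}$-rich.

(ii) Label the children by a symmetric subset of the unit ball. Define $\mathcal P_v$ by $\mathbb E[\xi]=0$ and $\mathbb E[\xi\xi^\top]\preceq I$. It contains $(\delta_\xi+\delta_{-\xi})/2$ for each label $\xi$, so $\mathcal P$ is $2^{1-T}$-rich.

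**Theorem 3.1 (Lower bound)** *Let $T\ge2$, $\alpha\in(0,1]$ and $\alpha\kappa\ge4^T$. There are a tree and decision sets with the following property. For every $\alpha$-rich $\mathcal P$, a decomposition method which solves (1.1) for all costs satisfying Assumption 1.1 needs at least $32^{-T}(\alpha\kappa)^{\gamma_T}$ rounds.*

The idea is easiest to see for $T=3$. The root has to learn $S_1$ symbols in turn. The second-stage nodes represent guesses of these symbols, and testing a guess means following a chain of $S_2$ links. A wrong guess uses up the norm of that node's decision, but a right guess uses none. Nodes which keep guessing right can therefore be given a fresh chain for every symbol they guess.

**Proof.** Put $s=\alpha\kappa/4^T\ge1$ and $S_t=\lfloor s^{2^{1-t}}\rfloor$ for $1\le t<T$. We first work with $G=1$ and $R=\sqrt{2T}$, and rescale at the end. There are five steps.

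*Step 1: tasks.* A task is a tuple $I=(j_1,\dots,j_t)$ with $1\le t\le T-1$ and $j_i\in[S_i]$. Its length is $|I|=t$. Order the tasks lexicographically, with each task placed after all its extensions, and identify them with $1,\dots,M$. For $T=3$ the order is

$$(1,1),\dots,(1,S_2),\ (1),\ (2,1),\dots,(2,S_2),\ (2),\ \dots,\ (S_1).$$

Let $n\ge2$ and let task $n-1$ be $(j_1,\dots,j_t)$. If $j_t<S_t$, then task $n$ is $(j_1,\dots,j_{t-1},j_t+1,1,\dots,1)$, of length $T-1$. Otherwise it is $(j_1,\dots,j_{t-1})$. In both cases define

$$t(n):=t,\qquad\pi(n):=(j_1,\dots,j_{t-1},j_t+1,1,\dots,1)\bmod2\ \in\{0,1\}^{T-1}.$$

Set $t(1)=1$ and $\pi(1)=(1,\dots,1)$.

Let $E_n$ be the set of tasks which become task $n$ when padded with ones to length $T-1$. Every task lies in exactly one $E_n$. The members of $E_n$ have distinct lengths, all at least $t(n)$.

A *type* $\pi\in\{0,1\}^{T-1}$ *owns* the task $(j_1,\dots,j_t)$ if $j_i\equiv\pi_i\pmod 2$ for all $i\le t$. By construction,

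$$\pi(n)\text{ owns task }n\text{ and all tasks in }E_n,\text{ but does not own task }n-1.\tag{3.4}$$

*Step 2: the problem.* Let $\tau=1/(4M)$ and $C=10M^2S_1/\tau^2$, and define $B_n$ by (3.2).

A child of a level-$t$ node is specified by a bit $\pi_t$ and, if $t<T-1$, by a guess $\beta_I\in[B_I]$ for every task $I$ of length $t$ with $I\equiv(\pi_1,\dots,\pi_t)\bmod2$. Here $\pi_1,\dots,\pi_{t-1}$ are the bits already on the path. A leaf thus consists of a type and one guess for each owned task of length less than $T-1$. A guess is *right* if $\beta_I=\sigma_I$. For tasks of length $T-1$ we use the convention $\beta_I:=\sigma_I$.

At level $t<T$, the decision has coordinates $(I,b)$ with $|I|=t$ and $b\in[B_I]$. It ranges over the nonnegative part of the unit ball. At level $T$ the decision set is $\{0\}$. Hence $\operatorname{diam}W_\omega\le\sqrt{2T}$.

For a vector in $W_\omega$, let $y_I(b)$ denote $\sqrt{S_{|I|}}$ times its coordinate $(I,b)$. For a leaf $\omega$ of type $\pi(n)$ define

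$$e_{n,\omega}:=y_{n-1}(\sigma_{n-1})-\sum_{I\in E_n}y_I(\beta_I),\qquad\lambda_{n,\omega}:=\frac{(e_{n,\omega}-\tau)_+}{\sqrt{TS_{t(n)}}},$$

where the first term of $e_{1,\omega}$ is the constant $1$. Let $\Omega_n$ consist of the leaves of type $\pi(n)$ whose guesses on tasks $1,\dots,n$ are all right. Define the costs by (3.3).

The affine function inside each link involves at most $T$ coordinates, with coefficients of size at most $T^{-1/2}$. The coordinates of task $I$ occur only in link $I+1$ and in the link $n$ with $I\in E_n$. By (3.4), no leaf holds both. The links of a leaf therefore use disjoint coordinates, and $f_\omega$ is convex and $1$-Lipschitz.

*Step 3: the optimal value is zero.* Let $Q_0$ be the empty tuple. Along a path, for $1\le t\le T-2$, let $Q_t$ be the first task of length $t$ which is guessed wrongly, if there is one. This task is known at level $t+1$. Call the tasks $(Q_t,j)$, $j\in[S_{t+1}]$, *active*, for each $t\ge0$ such that $Q_t$ exists. Set $y_I(\sigma_I)=1$ for active $I$, and set all other coordinates to zero. Each decision has norm $0$ or $1$, so this defines a policy.

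Let $\omega\in\Omega_n$. We claim that $e_{n,\omega}\le0$. This is clear unless $n=1$ or task $n-1$ is an active task $(Q_t,j)$. In the latter case $j<S_{t+1}$, for otherwise task $n$ would be the wrongly guessed $Q_t$, contrary to $\omega\in\Omega_n$. In both cases $E_n$ contains an active task, namely $(1)$ or $(Q_t,j+1)$.

Let $I$ be the longest active task in $E_n$, and suppose that $\beta_I\ne\sigma_I$. Then $|I|<T-1$. All earlier tasks of the same length precede task $n$, so none of them is guessed wrongly. Hence $I=Q_{|I|}$, and $(I,1)\in E_n$ is a longer active task, a contradiction. Thus $y_I(\beta_I)=1$ and the claim follows. All costs vanish, so $\vartheta=0$.

*Step 4: verification of Lemma 3.1.* Condition (a) holds because the only possible member of $E_n$ of length $T-1$ is task $n$.

For (b), let $\Omega'_n$ consist of the leaves of type $\pi(n)$ whose guesses on tasks $1,\dots,n-2$ are right. By (3.4), they make no guess on task $n-1$, so there are at most $B_n\cdots B_M$ of them. Also by (3.4), their type differs from $\pi(n-1)$.

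For (c), recall that decisions are nonnegative. Link $n$ therefore vanishes near every point at which $y_{n-1}(\sigma_{n-1})<\tau$. At any point, at most $S_1/\tau^2=C/(10M^2)$ values of $b$ satisfy $y_{n-1}(b)\ge\tau$.

*Step 5: the error after fewer than $M$ rounds.* Fix the seed of the method and take $\tilde x$ from Lemma 3.1. Task $M$ has length $1$, so its coordinates belong to the root decision. Since $\tilde x$ is independent of $\sigma_M$, the event $y_M(\sigma_M)\ge\tau$ has probability at most $S_1/(\tau^2C)\le1/10$. With probability at least $4/5$, the output is therefore $\tilde x$ and $y_M(\sigma_M)<\tau$. We work on this event.

Let $\omega^\pi$ be the leaf of type $\pi$ whose guesses are all right. Let $e_n$ and $\lambda_n$ be the values of $e_{n,\omega}$ and $\lambda_{n,\omega}$ under $\tilde x$ at $\omega=\omega^{\pi(n)}\in\Omega_n$.

Consider a task $I<M$, say $I\in E_n$. The types $\pi(n)$ and $\pi(I+1)$ agree in their first $|I|-1$ bits. The two corresponding leaves thus share their node at level $|I|$, and the terms $y_I(\sigma_I)$ in $e_n$ and $e_{I+1}$ cancel. Consequently

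$$\sum_{n=1}^M(e_n-\tau)=1-y_M(\sigma_M)-M\tau\ge\frac12.$$

Moreover,

$$\sum_{n=1}^MS_{t(n)}=\sum_IS_{|I|}=\sum_{t=1}^{T-1}(S_1\cdots S_t)S_t\le(T-1)s^2.$$

The Cauchy–Schwarz inequality gives

$$\frac12\le\sum_n\sqrt{TS_{t(n)}}\,\lambda_n\le Ts\Big(\sum_\pi f_{\omega^\pi}(\tilde x_{[\omega^\pi]})^2\Big)^{1/2}.$$

There are $2^{T-1}$ types, so some leaf has cost greater than $1/(2^TTs)$. The costs are nonnegative and $\mathcal P$ is $\alpha$-rich, whence $F(\tilde x)>\alpha/(2^TTs)$.

Rescaling to general $G$ and $R$ multiplies errors by $GR/\sqrt{2T}$. As $T\sqrt{2T}\le2^T$, the error exceeds $\alpha GR/(4^Ts)=\epsilon$. Averaging over the seed, we find a value of $\sigma$ on which the method fails with probability at least $4/5$. A successful method thus needs at least

$$M\ge S_1\cdots S_{T-1}\ge2^{1-T}s^{\gamma_T}\ge32^{-T}(\alpha\kappa)^{\gamma_T}$$

rounds. ■

For $T=2$ there are no guesses, and the construction reduces to a chain whose odd and even links belong to different scenarios. That device is used by Arjevani and Shamir [1] and by Woodworth and Srebro [14]. Carmon et al. [2] hide the links of a chain among many functions. In these constructions all links draw on the norm of one decision vector. Here the guesses allow the norm available at a later stage to be reused, which is why the chain lengths of different stages multiply.

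### 3.3 Non-rectangular ambiguity sets

The next bound is the conditional gradient argument for fully composite problems [7], applied to Moreau envelopes. We include the proof for completeness.

**Proposition 3.1** *Under Assumption 1.1, $\lceil4\kappa^2\rceil$ rounds suffice for every $T$ and every $\mathcal P$.*

**Proof.** Let $r=G^2/\epsilon$ and $\tilde f_\omega(b)=\min_{y\in W_\omega}\{f_\omega(y)+q(b-y)\}$. This function is convex with an $r$-Lipschitz gradient, and one subproblem gives its value and gradient. Also $f_\omega-\epsilon/2\le\tilde f_\omega\le f_\omega$ on $W_\omega$. Let $\tilde F$ be the objective in (1.1) with these costs.

Start from any $x^0\in X$. At step $k$, replace each $\tilde f_\omega$ by its tangent at $x^{k-1}_{[\omega]}$, and let $x^k$ minimize the resulting objective over $(1-\theta_k)x^{k-1}+\theta_kX$. Every path moves by at most $\theta_kR$, so

$$\tilde F(x^k)\le(1-\theta_k)\tilde F(x^{k-1})+\theta_k\vartheta+\tfrac r2\theta_k^2R^2.$$

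Multiplying by $A_k$ and summing gives $\tilde F(x^K)-\vartheta\le2rR^2/(K+1)$. This is at most $\epsilon/2$ for $K=\lceil4\kappa^2\rceil$. ■

**Theorem 3.2 (Lower bound without rectangularity)** *Let $T\ge3$ and $\kappa\ge30$. There are a tree, decision sets and a convex compact ambiguity set for which every decomposition method solving (1.1) for all costs satisfying Assumption 1.1 needs at least $\kappa^2/800$ rounds.*

**Proof.** Trivial stages can be appended, so let $T=3$. We first take $G=1$ and $R=\sqrt2$. Put $M=\lceil\kappa^2/400\rceil-1\ge\kappa^2/800$, $\tau=1/(4M)$ and $C=10M^2/\tau^2$, and use (3.2).

*The tree and the costs.* A level-2 node $v$ consists of a bit $\pi$ and guesses $\beta_n\in[B_n]$ for all $n\equiv\pi\pmod2$. Its decision lies in the nonnegative part of a unit ball. The coordinates are indexed by the prefixes $\zeta_{<n}=(\zeta_1,\dots,\zeta_{n-1})$, $1\le n\le M$, of sequences $\zeta\in\prod_n[B_n]$. The decisions at the other levels are trivial.

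Each $v$ has one *hidden* leaf, with cost (3.3) and links $(x_v(\sigma_{<n})-\tau)_+$. This leaf holds link $n$ if $n\equiv\pi$ and all guesses of $v$ with index at most $n$ are right. Let $\Omega'_n$ be the set of hidden leaves with $\pi\equiv n$ whose guesses with index at most $n-2$ are right. Conditions (a) and (b) of Lemma 3.1 are immediate. Condition (c) holds because a vector in the unit ball has at most $\tau^{-2}$ coordinates of size at least $\tau$.

Choose a finite set $U$ of unit vectors with $\max_{u\in U}u^\top y\ge\|y\|/2$ for all $y$. Give $v$ further leaves $(v,u)$, $u\in U$, with costs $u^\top x_v$. Attach two more leaves $\omega_\pm$, with constant costs $\pm1$, to any level-2 node. All costs are convex and $1$-Lipschitz.

*The ambiguity set.* Each sequence $\zeta$ defines a policy $\chi^\zeta$ as follows. If $n$ is the first index at which a guess of $v$ differs from $\zeta_n$, then $\chi_v^\zeta$ is the unit vector of the coordinate $\zeta_{<n}$. If there is no such index, then $\chi_v^\zeta=0$. Let $Z$ be the convex hull of these policies, and put

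$$\operatorname{dist}(x):=\min_{z\in Z}\max_v\|x_v-z_v\|.$$

For a distribution $p$ on the leaves $(v,u)$, define

$$b(p):=\max_{z\in Z}\sum_{v,u}p_{v,u}u^\top z_v\in[-1,1],\qquad P_p:=\frac p2+\frac{1-b(p)}4\delta_{\omega_+}+\frac{1+b(p)}4\delta_{\omega_-}.$$

By the minimax theorem, the largest expected cost of $x$ over the distributions $P_p$ is

$$\frac12\min_{z\in Z}\max_{v,u}u^\top(x_v-z_v)\ \in\ \big[\operatorname{dist}(x)/4,\ \operatorname{dist}(x)/2\big].$$

Let $\mathcal P$ be the closed convex hull of all $P_p$ and of the point masses at the hidden leaves. This set does not depend on $\sigma$. We have $F\ge0$. Under $\chi^\sigma$ the only nonzero coordinate at a node corresponds to a link which its hidden leaf does not hold. Hence $F(\chi^\sigma)=0$ and $\vartheta=0$.

*The error after fewer than $M$ rounds.* Fix the seed and take $\tilde x$ from Lemma 3.1. Choose, as a function of $\tilde x$, a convex combination $z=\sum_\zeta\nu_\zeta\chi^\zeta$ attaining $\operatorname{dist}(\tilde x)$. The weights are independent of $\sigma_M$, so $\mathbb E[\nu_\sigma]\le1/C$. With probability at least $4/5$, the output is $\tilde x$ and $\nu_\sigma\le1/4$.

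Let $v(n)$ be the node of the same parity as $n$ whose guesses are all right. Then $\chi^\zeta_{v(n)}(\sigma_{<n})=1$ exactly when $\zeta$ first differs from $\sigma$ at index $n$. On the event above,

$$\sum_{n=1}^M\big(z_{v(n)}(\sigma_{<n})-\tau\big)=1-\nu_\sigma-\frac14\ge\frac12.$$

These links are held by at most two hidden leaves. By the Cauchy–Schwarz inequality, one of them has cost at least $1/(2\sqrt{2M})$ under $z$. Thus

$$F(\tilde x)\ge\max\Big\{\frac1{2\sqrt{2M}}-\operatorname{dist}(\tilde x),\ \frac{\operatorname{dist}(\tilde x)}4\Big\}\ge\frac1{10\sqrt{2M}}.$$

After rescaling, the error is at least $GR/(20\sqrt M)>\epsilon$. Averaging over the seed completes the proof. ■

### 3.4 Complexity of the multistage DRO

We now collect the results.

**Theorem 3.3** *Fix $T\ge2$. Consider the least number of rounds in which a decomposition method solves all $T$-stage problems (1.1) satisfying Assumption 1.1, over all finite trees and all dimensions. As $\kappa\to\infty$, this number has the following order.*

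*(i) For rectangular ambiguity sets it is $\Theta(\kappa^{2-2^{2-T}})$. The same holds for the moment sets of Example 3.1, and for its Kantorovich balls with a fixed radius.*

*(ii) For arbitrary ambiguity sets it is $\Theta(\kappa)$ if $T=2$, and $\Theta(\kappa^2)$ if $T\ge3$.*

**Proof.** Part (i) follows from Theorems 2.1 and 3.1 and Example 3.1. For $T=2$, replacing $\mathcal P$ by its convex hull leaves $F$ unchanged and makes $\mathcal P$ rectangular. For $T\ge3$, use Proposition 3.1 and Theorem 3.2. ■

The two-stage order agrees with [8], and the new cases are $T\ge3$. Theorem 3.3 concerns guarantees that are uniform over all discretizations. The alphabets in (3.2) grow doubly exponentially with $M$, so the hard trees and dimensions are very large. The theorem does not rule out better rates with constants that grow with $N$ or with the dimension, nor better rates for narrower classes of ambiguity sets. It counts rounds of exactly solved scenario subproblems, not arithmetic operations.

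## References

[1] Arjevani, Y., Shamir, O.: Communication complexity of distributed convex learning and optimization, Advances in Neural Information Processing Systems **28** (2015)

[2] Carmon, Y., Jambulapati, A., Jin, Y., Sidford, A.: Thinking inside the ball: near-optimal minimization of the maximal loss, arXiv:2105.01778 (2021)

[3] Chen, Y., Sun, H., Xu, H.: Decomposition methods for solving two-stage distributionally robust optimization problems, manuscript (2018)

[4] Collado, R. A., Papp, D., Ruszczyński, A.: Scenario decomposition of risk-averse multistage stochastic programming problems, Ann. Oper. Res. **200**, 147–170 (2012)

[5] Devolder, O., Glineur, F., Nesterov, Y.: First-order methods of smooth convex optimization with inexact oracle, Math. Program. **146**, 37–75 (2014)

[6] Doikov, N., Nesterov, Y.: Affine-invariant contracting-point methods for convex optimization, Math. Program. **198**, 115–137 (2023)

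[7] Doikov, N., Nesterov, Y.: High-order optimization methods for fully composite problems, SIAM J. Optim. **32**, 2402–2427 (2022)

[8] Lan, G., Zhang, Z.: Optimal methods for convex risk averse distributed optimization, arXiv:2203.05117 (2022)

[9] Lan, G., Zhou, Z.: Dynamic stochastic approximation for multi-stage stochastic optimization, Math. Program. **187**, 487–532 (2021)

[10] Nesterov, Y.: Smooth minimization of non-smooth functions, Math. Program. **103**, 127–152 (2005)

[11] de Oliveira, W.: Risk-averse stochastic programming and distributionally robust optimization via operator splitting, Set-Valued Var. Anal. **29**, 861–891 (2021)

[12] Rockafellar, R. T., Wets, R. J-B.: Scenarios and policy aggregation in optimization under uncertainty, Math. Oper. Res. **16**, 119–147 (1991)

[13] Shapiro, A.: Rectangular sets of probability measures, Oper. Res. **64**, 528–541 (2016)

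[14] Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives, arXiv:1605.08003 (2016)

[15] Zhang, S., Sun, X. A.: On distributionally robust multistage convex optimization: new algorithms and complexity analysis, arXiv:2010.06759 (2020)

[16] Zhang, Z., Ahmed, S., Lan, G.: Efficient algorithms for distributionally robust stochastic optimization with discrete scenario support, arXiv:1909.11216 (2019)

## Appendix

**Proof of Lemma 3.1.** Let $f_\omega^k$ be obtained from (3.3) by deleting the links with $n>k$. Costs which are not of the form (3.3) are left unchanged. Run the method in a simulation which answers round $k$ with the costs $f^k_\omega$. Denote the returned points by $y_\omega^k$ and the output by $\tilde x$. By (a) and induction, the answers of the first $k$ rounds are determined by $\sigma_1,\dots,\sigma_k$. In particular, $\tilde x$ is determined by $\sigma_1,\dots,\sigma_{M-1}$.

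Fix a round $k$ and an index $n$ with $k<n\le M$, and condition on $\sigma_1,\dots,\sigma_{n-2}$. This fixes $\Omega'_n$. It also fixes $y^k_\omega$ for each $\omega\in\Omega'_n$. For $k\le n-2$ this was just shown. For $k=n-1$, the subproblem is chosen from the first $n-2$ rounds, and $f_\omega^{n-1}=f_\omega^{n-2}$ because $\omega\notin\Omega_{n-1}$.

The symbol $\sigma_{n-1}$ is still uniform on $[B_{n-1}]$. By (b), (c) and (3.2), the probability that $\lambda_{n,\omega}$ fails to vanish near $y_\omega^k$ for some $\omega\in\Omega'_n$ is at most

$$B_n\cdots B_M\cdot\frac{C}{10M^2B_{n-1}}=\frac1{10M^2}.$$

There are fewer than $M^2$ pairs $(k,n)$. With probability at least $9/10$, we therefore have $f_\omega=f_\omega^k$ near $y_\omega^k$ for all $k$ and $\omega$.

On this event the real run agrees with the simulation. To see this, suppose that they agree before round $k$, so that the same $\varphi$ and $h$ are chosen. Since $f_\omega\ge f_\omega^k$ with equality at $y_\omega^k$, and $\varphi$ is nondecreasing, $y_\omega^k$ solves the real subproblem (3.1). Every solution of the real subproblem also solves the simulated one, so $y_\omega^k$ has least norm among them. The values and subdifferentials agree because the two convex functions coincide near $y_\omega^k$. By induction, the real output is $\tilde x$. ■
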